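\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sinc}{sinc}

\title{A short real-variable proof of uniqueness in\\
STFT phase retrieval for bandlimited functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

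\begin{abstract}
\noindent
A theorem of Alaifari and Wellershoff states that a real bandlimited signal is determined up to
sign by the magnitudes of its short-time Fourier transform (STFT), sampled on one line at twice
the Nyquist rate. We prove this theorem in a few lines, under its original hypotheses, without a
sampling series and without complex analysis. The differences of the squared measurements of two
signals are the Fourier coefficients of a single convolution, and this convolution vanishes only
if one of its factors does. The same two steps give one common proof of the three other
uniqueness theorems of Alaifari and Wellershoff, under a weaker condition on the window which is
also necessary.
\end{abstract}

\section{Introduction}

In ptychography and in audio processing, one often knows only the modulus of the short-time
Fourier transform
\[
    \calV_\phi f(x,\omega) := \int_\bbR f(t) \overline{\phi(t-x)} \rme^{-2\pi\rmi t\omega} \dd t
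\]
of a signal $f \in L^2(\bbR)$ with respect to a window $\phi \in L^2(\bbR)$. The uniqueness
problem asks whether these data determine $f$ up to a unimodular constant. Alaifari and
Wellershoff \cite{AW} gave four positive answers for signals with spectrum in $[-B,B]$. Their main
result \cite[Theorem 2.5]{AW}, restated as Theorem \ref{thm:sampled} below, concerns real signals
and windows and uses only the samples $\abs{\calV_\phi f(\frac{n}{4B},0)}$, $n \in \bbZ$.

\vspace{5pt}
\noindent
The proof in \cite{AW} reduces the problem to Thakur's theorem on unsigned samples
\cite[Theorem~1]{Thakur}. That theorem is proved by interpolating the square of the function with
a sampling series, unwrapping its phase along a zero-free line in the complex plane and
interpolating once more. Shorter arguments for sign retrieval are known. One may form a product
of two holomorphic functions and verify the complement property of \cite{BCE}, as in
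\cite[Section 2]{AG}; see also \cite[Proposition 1]{ADGT}. One may also apply the
Whittaker--Shannon--Kotelnikov (WSK) theorem to the squared measurements, as in \cite{ABW,W1}, and
then use that a real entire function is determined up to sign by its modulus \cite[Lemma 4]{ABW}.
These are the simplest earlier arguments known to us. Each combines a sampling theorem with the
theory of entire functions.

\vspace{5pt}
\noindent
The sampling theorem also has a cost in generality. At the rate $4B$, the WSK theorem needs a
square-integrable function, and for $\phi \in L^2(\bbR)$ neither $\calV_\phi f(\cdot,0)$ nor its
square has to be one (Example \ref{ex:notL2}). Beurling's sampling theorem, which is used for
integrable spectra in \cite{W2}, needs a rate strictly above $4B$. So does Thakur's theorem as
stated in its arXiv version, where the borderline rate is treated in a remark for
square-integrable functions only.

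\vspace{5pt}
\noindent
From this earlier work we keep the factorisation $a^2-b^2 = (a-b)(a+b)$, but we apply it on the
Fourier side, where it becomes a convolution of two integrable functions. Nothing then has to be
interpolated or continued analytically, and no sign has to be tracked. The rate $4B$ and
arbitrary $L^2$ windows need no extra care. All the tools are classical; the contribution is the
short route through them.

\vspace{5pt}
\noindent
We normalise the Fourier transform by $\calF f(\xi) = \int_\bbR f(t) \rme^{-2\pi\rmi t\xi} \dd t$
and always write $F,G,\Phi$ for the Fourier transforms of $f,g,\phi$. For $W \in L^1(\bbR)$, the
function
\[
    W^\vee(x) := \int_\bbR W(\xi) \rme^{2\pi\rmi x\xi} \dd \xi, \qquad x \in \bbR,
\]
is continuous, and Fubini's theorem gives $(U \ast V)^\vee = U^\vee V^\vee$. The
\emph{Paley--Wiener space} $\PW^2_B$ consists of the functions $f = F^\vee$ with $F \in L^2(\bbR)$
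vanishing outside $[-B,B]$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
    \calV_\phi f(x,\omega)
    = \rme^{-2\pi\rmi x\omega} \bigl( F\, \overline{\Phi(\cdot-\omega)} \bigr)^\vee(x),
    \qquad x,\omega \in \bbR,
\end{equation}
for all $f,\phi \in L^2(\bbR)$. We also use the textbook facts that an integrable function is
determined by its Fourier coefficients, by its moments or by its Fourier transform, in the
following form. All three come from the Weierstrass approximation theorem (see Appendix
\ref{app:unique}).

\begin{theorem}[Classical uniqueness theorems]\label{thm:unique}
A function $W \in L^1(\bbR)$ is zero almost everywhere in each of these cases:
\begin{enumerate}
    \item[(a)] For some $T>0$, $W$ vanishes outside $[-\frac T2,\frac T2]$ and
        $W^\vee(\frac nT) = 0$ for all $n \in \bbZ$.
    \item[(b)] $W$ has compact support and $\int_\bbR \xi^k W(\xi) \dd\xi = 0$ for
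        $k = 0,1,2,\dots$
    \item[(c)] $W^\vee$ vanishes identically.
\end{enumerate}
\end{theorem}

\paragraph{Outline} Section \ref{sec:real} contains the whole proof of the main theorem. Section
\ref{sec:complex} obtains the remaining uniqueness theorems of \cite{AW} by the same method.
Section \ref{sec:examples} illustrates the hypotheses.

\section{Real-valued signals}
\label{sec:real}

\subsection{Cancelling a convolution factor}

The following lemma is classical. It is usually proved with entire functions, but
differentiation is enough.

\begin{lemma}\label{lem:cancel}
Let $U,V \in L^1(\bbR)$, where $U$ has compact support. If $U \ast V = 0$, then $U = 0$ or $V = 0$.
\end{lemma}

\begin{proof}
If $V \neq 0$, then $V^\vee$ has no zero near some point $x_0$, by Theorem \ref{thm:unique}(c)
and continuity. Since $U^\vee V^\vee = 0$, the function $U^\vee$ vanishes near $x_0$.
Differentiating under the integral sign gives
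$\int_\bbR \xi^k U(\xi) \rme^{2\pi\rmi x_0\xi} \dd\xi = 0$ for all $k \geq 0$, so $U = 0$ by
Theorem \ref{thm:unique}(b).
\end{proof}

\subsection{Uniqueness from sampled measurements}

\begin{theorem}[{Alaifari--Wellershoff \cite[Theorem 2.5]{AW}}]\label{thm:sampled}
Fix $B > 0$ and a real-valued $\phi \in L^2(\bbR)$ whose Fourier transform is non-zero almost
everywhere on $(-B,B)$. For real-valued $f,g \in \PW^2_B$, these two statements are equivalent:
\begin{enumerate}
    \item $f = g$ or $f = -g$.
    \item $\abs{\calV_\phi f}$ and $\abs{\calV_\phi g}$ agree on $\frac{1}{4B}\bbZ \times \{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 implies item 2 by linearity. Assume item 2 and put
\[
    U := (F-G)\overline{\Phi}, \qquad V := (F+G)\overline{\Phi}.
\]
These functions are integrable by Cauchy--Schwarz and vanish outside $[-B,B]$. Hence $U \ast V$
is integrable and vanishes outside $[-2B,2B]$. By \eqref{eq:parseval},
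\[
    (U \ast V)^\vee(x) = \calV_\phi f(x,0)^2 - \calV_\phi g(x,0)^2.
\]
As $f$, $g$ and $\phi$ are real, so are $\calV_\phi f(x,0)$ and $\calV_\phi g(x,0)$, and the
right-hand side therefore vanishes on $\frac{1}{4B}\bbZ$. Theorem \ref{thm:unique}(a) gives
$U \ast V = 0$, and Lemma \ref{lem:cancel} gives $U = 0$ or $V = 0$. Dividing by
$\overline{\Phi}$ on $(-B,B)$ yields $F = G$ or $F = -G$.
\end{proof}

\begin{remark}\label{rem:sampled}
Two comments concern the hypotheses.
\begin{enumerate}
    \item The condition on $\Phi$ is necessary. Since $\phi$ is real, the zero set $E$ of $\Phi$
        in $(-B,B)$ is symmetric up to a null set. If $E$ has positive measure, then
        $f = \chi_E^\vee$ is real and non-zero, while $\calV_\phi f(\cdot,0) = 0$.
    \item The proof works with any set $X \subset \bbR$ in place of $\frac{1}{4B}\bbZ$, provided
        that $W^\vee|_X = 0$ forces $W = 0$ for $W \in L^1([-2B,2B])$. By a theorem of Beurling
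        (see \cite[Theorem 2.2]{W2}), every separated set of lower uniform density greater than
        $4B$ has this property. This gives the non-uniform variant in \cite[Remark 2.6]{AW}. The
        density bound there has to be read as strict (Example \ref{ex:density}).
\end{enumerate}
\end{remark}

\section{Complex-valued signals}
\label{sec:complex}

The other results of \cite{AW} use the measurements on the whole plane. Their hypotheses involve
the \emph{ambiguity function} $\calA\phi(x,\eta) := \rme^{\pi\rmi x\eta} \calV_\phi\phi(x,\eta)$.
Theorem 2.3 of \cite{AW} treats real signals and assumes that
\begin{equation}\label{eq:line}
    \calA\phi(0,\eta) \neq 0 \qquad \text{for almost every } \eta \in (-2B,2B).
\end{equation}
For complex signals, Theorem 3.1 of \cite{AW} adds the same condition on a nearby parallel
segment, while Theorem 3.4 of \cite{AW} requires $\calA\phi(0,\eta) \neq 0$ at every point of
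$[-2B,2B]$. All three are contained in the next statement, because \eqref{eq:line} implies its
hypothesis and because a unimodular factor relating two non-zero real signals is $\pm 1$.

\vspace{5pt}
\noindent
The reduction to the products $F\,\overline{F(\cdot-\eta)}$ in the proof follows Grohs and Liehr
\cite{GL}; see also \cite{W2} and, for general windows, \cite[Theorem 3.1]{GLS}. Those papers
sample the second variable too and rely on the completeness of discrete translates. Here that
variable is continuous and Lemma \ref{lem:cancel} suffices. Related support conditions on the
window are studied by Bartusel \cite{Bartusel}; we include the theorem for its proof and make no
claim of priority for its statement.

\begin{theorem}\label{thm:complex}
Fix $B > 0$ and $\phi \in L^2(\bbR)$, and suppose that
\[
    D := \{ \eta \in (-2B,2B) \mid \calA\phi(x,\eta) \neq 0 \text{ for some } x \in \bbR \}
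\]
is dense in $(-2B,2B)$. For $f,g \in \PW^2_B$, these three statements are equivalent:
\begin{enumerate}
    \item $f = \tau g$ for a constant $\tau$ with $\abs{\tau} = 1$.
    \item $\abs{\calV_\phi f}$ and $\abs{\calV_\phi g}$ agree on $\bbR^2$.
    \item $\abs{\calV_\phi f}$ and $\abs{\calV_\phi g}$ agree on $\frac{1}{4B}\bbZ \times \bbR$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only the implication from item 3 to item 1 needs an argument. Write
$W^\#(\xi) := \overline{W(-\xi)}$, so that $(W^\#)^\vee = \overline{W^\vee}$. For
$H \in L^2(\bbR)$, put $H_\eta := H\,\overline{H(\cdot-\eta)}$. The map $\eta \mapsto H_\eta$ is
continuous into $L^1(\bbR)$, since translation is continuous in $L^2(\bbR)$. By
\eqref{eq:parseval}, $\abs{\calA\phi(\cdot,\eta)} = \abs{(\Phi_\eta)^\vee}$. Thus $D$ is the open
set of those $\eta \in (-2B,2B)$ for which $\Phi_\eta \neq 0$.

Fix $\omega$ and put $P := F\,\overline{\Phi(\cdot-\omega)}$ and
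$Q := G\,\overline{\Phi(\cdot-\omega)}$. The integrable function
$R := P \ast P^\# - Q \ast Q^\#$ vanishes outside $[-2B,2B]$, and
$R^\vee = \abs{\calV_\phi f(\cdot,\omega)}^2 - \abs{\calV_\phi g(\cdot,\omega)}^2$ by
\eqref{eq:parseval}. Theorem \ref{thm:unique}(a) shows that, for almost every $\eta$,
\[
    0 = R(\eta) = \int_\bbR (F_\eta - G_\eta)(\xi)\, \overline{\Phi_\eta(\xi-\omega)} \dd\xi
      = \bigl( (F_\eta - G_\eta) \ast (\Phi_\eta)^\# \bigr)(\omega).
\]
As a function of $(\xi,\eta,\omega)$, the integrand has $L^1$ norm at most
$(\norm{F}_1^2 + \norm{G}_1^2)\norm{\Phi}_2^2$. By Fubini's theorem,
$(F_\eta - G_\eta) \ast (\Phi_\eta)^\# = 0$ in $L^1(\bbR)$ for almost every $\eta$. Lemma
\ref{lem:cancel} now gives $F_\eta = G_\eta$ for almost every $\eta \in D$. Since $D$ is open and
dense, continuity extends this to all $\eta \in (-2B,2B)$. For $\abs{\eta} \geq 2B$, both sides
are zero.

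We conclude that $\abs{F} = \abs{G}$ almost everywhere (take $\eta = 0$) and that
\[
    F(\xi)\overline{F(\zeta)} = G(\xi)\overline{G(\zeta)}
    \qquad \text{for almost every } (\xi,\zeta) \in \bbR^2.
\]
Unless $F = G = 0$, we can pick $\zeta$ with $\abs{F(\zeta)} = \abs{G(\zeta)} \neq 0$ for which
this identity holds for almost every $\xi$. Item 1 follows with
$\tau = \overline{G(\zeta)}/\overline{F(\zeta)}$.
\end{proof}

\begin{remark}
The density of $D$ is necessary. Suppose that $D$ misses a non-empty open interval
$J \subset (-2B,2B)$ and pick $\eta_0 \in J \setminus \{0\}$. Choose disjoint open intervals
$I_\pm \subset (-B,B)$ around $\pm\eta_0/2$ with $I_+ - I_- \subset J$, and put
$h_\pm := \chi_{I_\pm}^\vee$. For all $(x,\omega)$, equation \eqref{eq:parseval} gives
\[
    \abs{\calV_\phi h_+(x,\omega)} \abs{\calV_\phi h_-(x,\omega)}
    \leq \int_{I_+} \int_{I_-} \abs{\Phi(\xi-\omega)\Phi(\zeta-\omega)} \dd\zeta \dd\xi
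    \leq \int_J \norm{\Phi_\eta}_1 \dd\eta = 0.
\]
Hence the linearly independent signals $h_+ + h_-$ and $h_+ - h_-$ have the same STFT magnitude.
\end{remark}

\section{Examples}
\label{sec:examples}

\begin{example}[Standard windows]
If $\Phi \neq 0$ almost everywhere, then $\Phi_\eta \neq 0$ for every $\eta$. Theorem
\ref{thm:complex} then applies for every $B$, and so does Theorem \ref{thm:sampled} if $\phi$ is
real. This covers the Gaussian, the Hermite functions and all non-zero compactly supported
windows, that is, all the windows worked out in \cite[Section 4]{AW}. No ambiguity function has to
be computed.
\end{example}

\begin{example}[Measurements to which the WSK theorem does not apply]\label{ex:notL2}
Let $F(\xi) = \Phi(\xi) = \abs{\xi}^{-2/5} \chi_{[-B,B]}(\xi)$. This function is real, even and
square-integrable, so $f$ and $\phi$ satisfy the hypotheses of Theorem \ref{thm:sampled}. We have
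$\calV_\phi f(\cdot,0) = P^\vee$ with $P(\xi) = \abs{\xi}^{-4/5}\chi_{[-B,B]}(\xi)$, and
\[
    (P \ast P)(\eta) \geq \int_0^\eta \xi^{-4/5} (\eta-\xi)^{-4/5} \dd\xi \geq \eta^{-3/5},
    \qquad 0 < \eta < B.
\]
Neither $P$ nor $P \ast P$ is in $L^2(\bbR)$. By Plancherel's theorem, neither
$\calV_\phi f(\cdot,0)$ nor its square is.
\end{example}

\begin{example}[Density $4B$ alone does not suffice]\label{ex:density}
Let $\Phi = \chi_{[-B,B]}$, so that $\calV_\phi f(\cdot,0) = f$ on $\PW^2_B$. With
$\sinc t = \sin(\pi t)/(\pi t)$, put
\[
    f_\pm(t) := \sinc(2Bt) \pm \sinc\bigl(2Bt - \tfrac12\bigr).
\]
At $t = \frac{n}{4B}$, the first term vanishes for even $n \neq 0$ and the second for odd
$n \neq 1$. Hence $\abs{f_+}$ and $\abs{f_-}$ agree on
$\frac{1}{4B}(\bbZ \setminus \{0,1\})$, a separated set of uniform density $4B$, although
$f_+ \neq \pm f_-$.
\end{example}

\appendix

\section{The classical uniqueness theorems}
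\label{app:unique}

We recall the standard arguments to show that nothing deeper is involved.

\begin{proof}[Proof of Theorem \ref{thm:unique}]
In cases (a) and (b), $W$ vanishes outside an interval $I = [-\frac T2,\frac T2]$. By the
Weierstrass approximation theorem, a continuous function on $I$ which is zero at the endpoints is
a uniform limit of $T$-periodic trigonometric polynomials, and also of algebraic polynomials. So
$W$ integrates to zero against every such function. By dominated convergence, $W$ has integral
zero over every subinterval of $I$, whence $W = 0$.

In case (c), apply (a) to $\chi_I \sum_{k \in \bbZ} W(\cdot + kT)$. This function vanishes, so
$\int_I \abs{W} \leq \int_{\bbR \setminus I} \abs{W}$. Now let $T \to \infty$.
\end{proof}

\end{document}
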